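# On the Linear Term in Private and Robust Bandits: A Sharp Threshold at 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-armed bandits (MABs) with heavy-tailed, Huber-contaminated rewards under differential privacy. Wu, Zhou, Tao and Wang showed that the minimax regret contains a term $T\alpha^{1-1/k}$, linear in the horizon. We ask how far this term can be lowered on individual instances. Its limit is $TV$, the best regret guarantee of an oracle that knows the contaminated distributions. For every factor $c$, we determine up to logarithms the smallest remainder in a bound of the form "regret $\le cTV+$ remainder". With three or more arms, the answer jumps at exactly $c=4/3$. For bounded inliers, the remainder is $\sqrt{KT}+K/\epsilon$ when $c\ge 4/3$. For every $1\le c<4/3$, an additional $(\alpha K)^{1/3}T^{2/3}+\sqrt{\alpha KT/\epsilon}$ is necessary and sufficient, so the costs of privacy and contamination no longer separate. For tails of order $k$, the threshold is again $4/3$, and the exponent of $T$ jumps from $\frac{k+1}{2k}$ to $\frac{2k}{3k-1}$.

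## 1 Introduction

In a multi-armed bandit, an agent chooses one of $K$ arms in each of $T$ rounds and observes a random reward. In applications such as finance and medicine, these rewards may be heavy-tailed, contaminated and sensitive at once. Wu, Zhou, Tao and Wang [WZTW23] modeled this by a $k$-th moment bound, Huber contamination of level $\alpha$, and $\epsilon$-differential privacy (DP). They showed that the minimax regret is of order
$$\sqrt{KT}+(K/\epsilon)^{1-1/k}\,T^{1/k}+T\alpha^{1-1/k},\tag{1}$$
up to logarithms and a burn-in cost. They also observed that privacy and contamination enter (1) separately.

The last term dominates at long horizons. It is needed because different inlier distributions can produce identical observations. However, the harm done by this ambiguity depends on the instance. If the contaminated distributions identify a best arm, it does no harm at all. An elimination rule whose confidence radius stays above $\alpha^{1-1/k}$ can suffer linear regret even then. This leads to our question:

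> *How far can the linear term be lowered on each instance, and at what cost in the sublinear terms?*

**Our contributions.** Let $V$ be the smallest per-round regret that can be guaranteed when the contaminated distributions are known. We determine the minimax value of "regret minus $cTV$" for every $c\ge0$, jointly in $K,T,\alpha,\epsilon$ and up to logarithms. For fixed $K\ge3$, $\alpha$ and $\epsilon$, it grows as follows.

| Factor | Tails of order $k\ge2$ | Bounded inliers |
|---|---|---|
| $0\le c<1$ | $T$ | $T$ |
| $1\le c<4/3$ | $T^{2k/(3k-1)}$ | $T^{2/3}$ |
| $c\ge4/3$ | $T^{(k+1)/(2k)}$ | $T^{1/2}$ |

The rate (1) is the case $c=0$.

**(i)** We first prove the lower bounds (Section 4). Below $4/3$, the agent must accurately measure an arm that the oracle has no need to play. This produces a term in which $\alpha$ and $1/\epsilon$ multiply. We also show that, under the moment assumption of [WZTW23], regret $T^{(k+1)/(2k)}$ is unavoidable even among instances whose best arm is identifiable.

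**(ii)** We then give a meta-algorithm (Section 5) and two instantiations that match the lower bound for every $c$ (Section 6).

**(iii)** The main tool is a deterministic inequality for decisions under interval uncertainty (Lemma 5). It shows that, after conceding a factor $4/3$, the agent pays only for its uncertainty about the arms it actually plays.

All proofs are in the appendix.

## 2 Related Work

**Robust MABs.** Regret under Huber-type contamination is studied in [KPK19, NT20]. Gap-dependent logarithmic bounds for separated arms appear in [BMM22, AMBM24]. Altschuler, Brunel and Malek [ABM19] viewed contaminated bandits as a partial identification problem, and studied best-arm identification with positive effective gaps. Our bounds need no separation and hold uniformly over instances. The threshold $4/3$ comes from arms whose identified intervals overlap. To our knowledge it is new even without privacy.

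**Private MABs.** Batching with forgetting goes back to [SS19, HHM21, AB22]. Heavy tails are treated in [TWZW22], and sharp constants for Bernoulli rewards in [AWH+25]. Privacy and contamination are combined in [WZTW23] and, for linear bandits, in [CEM23]. A multiplicative interaction between them is known in the local model, when contamination acts on privatized messages [CS22]. Ours occurs in the central model, where it acts on raw rewards.

**Decisions under partial identification.** Identification intervals under contamination are due to Horowitz and Manski [HM95]. Our benchmark $V$ is the minimax regret value studied by Manski [Man07] for two treatments and by Stoye [Sto07] for many. We study the cost of approaching it online. Costly information is the classical source of $T^{2/3}$ rates in partial monitoring [BFP+14]. Our algorithm balances regret against uncertainty through a minimax problem, in the spirit of [FKQR21].

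## 3 Preliminary

Throughout, $K\ge3$, $0<\alpha\le1/4$, $0<\epsilon\le1$, $T\ge K/\epsilon$ and $k\in[2,\infty]$. These parameters are known to the agent. We write
$$s=1-\tfrac1k,\qquad n=\tfrac TK,\qquad \omega=\alpha^s,\qquad \bar\alpha=\tfrac{\alpha}{1-\alpha},\qquad L=\log T.$$

### 3.1 Private and Robust MABs

Let $g(t)=1$ for $t<1$ and $g(t)=t^{-k}$ for $t\ge1$. When $k=\infty$, set $g(t)=0$ for $t\ge1$.

**Definition 1 (Inlier classes).** The tail class $\mathcal T_k$ consists of the laws $P$ with $P(X>t)\le g(t)$ and $P(X<-t)\le g(t)$ for all $t$. The raw moment class of [WZTW23] is $\mathcal P_k=\{P:\mathbb E_P|X|^k\le1\}$. For $k=\infty$, both are the class of laws on $[-1,1]$.

Markov's inequality gives $\mathcal P_k\subseteq\mathcal T_k$, so our upper bounds cover all raw moment instances of [WZTW23]. Proposition 3 explains why the benchmark is defined through $\mathcal T_k$.

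**Definition 2 (Instance).** An instance $\nu$ gives each arm $a$ an inlier law $P_a\in\mathcal T_k$, with mean $\mu_a$, and an arbitrary law $G_a$. Pulling $a$ returns an independent draw from the *observed law* $Q_a=(1-\alpha)P_a+\alpha G_a$.

**Definition 3 (Privacy).** Let $\pi(\mathbf a\mid\mathbf x)$ be the probability that algorithm $\pi$ plays $\mathbf a\in[K]^T$ when fed the rewards $\mathbf x\in\mathbb R^T$. The algorithm is $\epsilon$-DP if $\pi(\mathbf a\mid\mathbf x)\le e^\epsilon\pi(\mathbf a\mid\mathbf x')$ whenever $\mathbf x$ and $\mathbf x'$ differ in one entry.

### 3.2 Regrets for Private and Robust MABs

The clean regret is $\mathcal R_T(\pi,\nu)=\mathbb E\sum_{t\le T}(\max_a\mu_a-\mu_{a_t})$. We write $N_a$ for the total number of pulls of arm $a$.

Call $P$ *compatible* with an observed law $Q$ if $P\in\mathcal T_k$ and $(1-\alpha)P\le Q$. These are exactly the inlier laws that could have produced $Q$. By Lemma 9, their means form an interval $[l(Q),u(Q)]\subseteq[-2,2]$ of length at most $W:=6\omega$.

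A *profile* is a list of intervals $\theta=([l_a,u_a])_{a\le K}$, with widths $w_a=u_a-l_a$. For a distribution $p$ on the arms, its worst-case regret is
$$\phi_\theta(p):=\max_{\mu\in\prod_a[l_a,u_a]}\Big(\max_a\mu_a-p\cdot\mu\Big)=\max_a\,(u_a-p_aw_a)-p\cdot l.\tag{2}$$

**Definition 4 (Oracle value).** Let $V(\theta)=\min_p\phi_\theta(p)$. For an instance, $V(\nu)$ is the value of the profile $([l(Q_a),u(Q_a)])_a$.

An oracle that knows all $Q_a$ guarantees regret $TV(\nu)$ by sampling from a minimizer. Conversely, the vector $p=(\mathbb EN_a/T)_a$ of any algorithm depends only on the observed laws. Hence
$$\text{for all }\pi,\nu\text{ there is a }\nu'\text{ with the same observed laws and }\mathcal R_T(\pi,\nu')\ge TV(\nu).\tag{3}$$
Playing the arm with the largest $u_a$ shows that $V\le W$. Also, $V=0$ if some arm $a$ has $l_a\ge u_b$ for all $b\ne a$.

**Definition 5 (Minimax excess regret).** For $c\ge0$, let
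$$\mathcal X_c=\inf_{\pi\ \epsilon\text{-DP}}\ \sup_\nu\ \big[\mathcal R_T(\pi,\nu)-c\,TV(\nu)\big].$$

## 4 Lower Bound

Define
$$\Lambda_c=\sqrt{KT}+\Big(\frac K\epsilon\Big)^{1-\frac1k}T^{\frac1k}+T\min\{\omega,\psi_c\},$$
where
$$\psi_c=\begin{cases}\infty,&0\le c<1,\\[2pt] \big(\frac\omega n\big)^{\frac s{2+s}}+\big(\frac\omega{\epsilon n}\big)^{\frac s{1+s}},&1\le c<\frac43,\\[4pt] n^{-s/2},&c\ge\frac43.\end{cases}$$

**Theorem 1.** *For every $c\ge0$, $\mathcal X_c=\Omega(\Lambda_c)$, with a constant depending only on $c$ and $k$. The terms that do not involve $\epsilon$ also hold for non-private algorithms.*

The constant $4/3$ can be seen in two profiles, with $0<\sigma\ll y$.

| | Arm 1 | Arm 2 | Arm 3 | $V$ |
|---|---|---|---|---|
| $\theta_0$ | $\{0\}$ | $[-\sigma,\sigma]$ | $[-y,0]$ | $\sigma/2$ |
| $\theta_1$ | $\{0\}$ | $[-\sigma,\sigma]$ | $[-y,\sigma]$ | $\sigma$ |

The oracle can avoid arm 3 in both profiles, but only arm 3 tells them apart. Suppose the agent also avoids it, and plays arm 2 with frequency $q$. Its worst-case regret is at least $(1-q)\sigma$ under $\theta_0$ and $(1+q)\sigma$ under $\theta_1$. The ratios to $V$ are $2(1-q)$ and $1+q$, and the larger is at least $4/3$. To do better, the agent must resolve a difference of $\sigma$ at a price of $y$ per pull.

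**Remark 1 (Privacy and contamination interact).** For $k=\infty$ and $1\le c<4/3$,
$$\Lambda_c\asymp\sqrt{KT}+K/\epsilon+(\alpha K)^{1/3}T^{2/3}+\sqrt{\alpha KT/\epsilon}.$$
Fix $K$ and $\alpha$, and let $\epsilon=T^{-1/2}$. Up to logarithms, privacy alone costs $T^{1/2}$ and contamination alone costs $T^{2/3}$. Together they cost $T^{3/4}$.

These effects also occur within the smaller class of [WZTW23].

**Theorem 2.** *Restrict the instances to those with inlier laws in $\mathcal P_k$, and let $\pi$ be $\epsilon$-DP.*

*(a) On some instance with $V(\nu)=0$,*
$$\mathcal R_T(\pi,\nu)=\Omega\Big(\sqrt{KT}+(K/\epsilon)^{1-\frac1k}T^{\frac1k}+(\alpha K)^{\frac{k-1}{2k}}T^{\frac{k+1}{2k}}\Big).$$

*(b) For each $1\le c<4/3$, on some instance,*
$$\mathcal R_T(\pi,\nu)-cTV(\nu)=\Omega\Big(T\min\Big\{\omega,\ \big(\tfrac\omega n\big)^{\frac13}+\big(\tfrac\omega{\epsilon n}\big)^{\frac s{1+s}}\Big\}\Big).$$

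Together with Theorem 6, this shows that the jump at $4/3$ occurs within $\mathcal P_k$ for every $k>3$.

One could also let the oracle use the exact moment constraint. No algorithm is within any finite factor of that oracle, up to a sublinear remainder.

**Proposition 3.** *Let $k<\infty$, and define $V^{\rm mom}$ as $V$ with $\mathcal P_k$ in place of $\mathcal T_k$. Every algorithm has regret at least $\alpha T/2$ on some instance with inliers in $\mathcal P_k$ and $V^{\rm mom}=0$.*

## 5 Our Approach: A Meta-Algorithm

Algorithm 1 estimates both endpoints of each arm's interval, using a private interval estimator `PIE`. It keeps a set $\mathcal C_a$ of plausible intervals for each arm, and a bound $d_a$ on how much either endpoint varies over $\mathcal C_a$. Let $\mathcal I$ be the set of closed subintervals of $[-2,2]$ of length at most $W$. The radius $r(B)$ is specified in Theorem 4.

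> **Algorithm 1: Private and Robust Interval Allocation**
>
> 1. For each arm, set $\mathcal C_a=\mathcal I$, $d_a=4$ and $B_a=1$, and create an empty buffer.
> 2. For $t=1,\dots,T$:
>    - Compute $p_t=\texttt{ALLOC}(\prod_a\mathcal C_a,\,d)$.
>    - Draw $a=a_t\sim p_t$, pull it, and add the reward to its buffer.
>    - If that buffer holds $B_a$ rewards:
>      - Compute $(\tilde l,\tilde u)$ by running `PIE` on the buffer.
>      - Set $\mathcal C_a=\{[l,u]\in\mathcal I:|l-\tilde l|,|u-\tilde u|\le r(B_a)\}$. If this is empty, use $\{[0,0]\}$.
>      - Set $d_a=2r(B_a)$, empty the buffer, and double $B_a$.

Each reward enters at most one call of `PIE`, which gives privacy as in [HHM21, AB22]. The rule `ALLOC` determines the factor $c$. It randomizes because the oracle may have to hedge among arms that can never be ranked.

## 6 Upper Bounds

### 6.1 Private Interval Estimation

Like the mean estimator of [WZTW23], `PIE` uses truncation and Laplace noise. For the upper endpoint, it removes the mass that the tail bound forbids, and spends the rest of the contamination budget on the lowest values. Below, $\mathrm{clip}_b$ is the projection onto $[-b,b]$.

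> **Algorithm 2: `PIE`$(x_1,\dots,x_B)$**
>
> 1. Set $M=\max\{1,(\epsilon B)^{1/k}\}$ and $\hat F(t)=\frac{\#\{i:\,x_i>t\}}{(1-\alpha)B}$.
> 2. Set $\hat Z(t)=\min\{\bar\alpha,\ \sup_{y\ge t}(\hat F(y)-g(y))\}$.
> 3. Set $\hat u=\int_{-M}^M\mathrm{clip}_{g(|t|)}\big(\hat F(t)-\hat Z(t)-\mathbf 1_{t<0}\big)\,dt$.
> 4. Obtain $-\hat l$ by applying steps 1–3 to $-x_1,\dots,-x_B$.
> 5. Add independent $\mathrm{Lap}(\frac{12M}{\epsilon B})$ noise to $\hat l$ and $\hat u$. Return the results, projected onto $[-2,2]$, as $(\tilde l,\tilde u)$.

**Theorem 4 (Concentration of Interval Estimate).** *`PIE` is $\epsilon$-DP. Let*
$$\beta(B)=B^{-1/2}+(\epsilon B)^{-s}+\min\{\omega,B^{-s/2}\},\qquad r(B)=C_0L^{3/2}\beta(B),$$
*where $C_0$ is a large absolute constant. Given $B\le T$ independent draws from an observed law $Q$, with probability at least $1-T^{-3}$, both $|\tilde l-l(Q)|$ and $|\tilde u-u(Q)|$ are at most $r(B)$.*

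### 6.2 The Factor 4/3

Say that a nonempty set $\mathcal C$ of profiles has *diameters* $d=(d_a)_a$ if $|l_a-l'_a|\le d_a$ and $|u_a-u'_a|\le d_a$ for all $\theta,\theta'\in\mathcal C$ and all $a$.

**Lemma 5.** *If $\mathcal C$ has diameters $d$, there is a distribution $p$ such that*
$$\phi_\theta(p)\le\tfrac43V(\theta)+50\sum_ap_ad_a\qquad\text{for all }\theta\in\mathcal C.$$

An arm with $p_a=0$ contributes nothing to the error term, however poorly it is known.

**Theorem 6 (Performance Guarantees, $c=4/3$).** *Let `ALLOC` return a distribution as in Lemma 5. Then Algorithm 1 is $\epsilon$-DP, and on every instance*
$$\mathcal R_T\le\tfrac43TV(\nu)+O(L^{5/2}\Lambda_{4/3}).$$

### 6.3 The Factor 1

To match the oracle, we measure every potentially relevant arm to a common precision $\tau$.

**Lemma 7.** *Let $\mathcal C$ have diameters $d$ and all widths at most $W$. For $\tau>0$, put $U=\{a:d_a>\tau\}$. There is a distribution $p$ such that*
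$$\phi_\theta(p)\le V(\theta)+4\tau+\sum_{a\in U}p_a(d_a+2W)\qquad\text{for all }\theta\in\mathcal C.$$

**Theorem 8 (Performance Guarantees, $c=1$).** *Set $N_0=\lceil n\min\{1,\psi_1/\omega\}\rceil$ and $\tau=8r(N_0)$. Let `ALLOC` return a distribution as in Lemma 7. Then Algorithm 1 is $\epsilon$-DP, and on every instance*
$$\mathcal R_T\le TV(\nu)+O(L^{5/2}\Lambda_1).$$

The constants in Theorems 6 and 8 are absolute. Since $0\le V\le6\omega$, these theorems also cover every other factor. With Theorem 1, we obtain
$$\mathcal X_c=\tilde\Theta(\Lambda_c)\qquad\text{for every }c\ge0.$$

## 7 Conclusion

The linear term of private and robust bandits can be lowered to its oracle value, and we have determined the price of each approximation factor. For bounded inliers, the factor $4/3$ costs only logarithms, and every smaller factor costs a power of $T$.

Three questions remain. We have not bounded the time needed to compute the distribution in Lemma 5. For finite $k$, our rates are tight over $\mathcal T_k$, but Theorem 2(b) leaves a gap over the subclass $\mathcal P_k$. Finally, we have not treated the central moment class of [WZTW23].

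## References

- [AB22] A. Azize, D. Basu. When privacy meets partial information: a refined analysis of differentially private bandits. NeurIPS, 2022.
- [ABM19] J. Altschuler, V.-E. Brunel, A. Malek. Best arm identification for contaminated bandits. JMLR, 2019.
- [AMBM24] S. Agrawal, T. Mathieu, D. Basu, O.-A. Maillard. CRIMED: lower and upper bounds on regret for bandits with unbounded stochastic corruption. ALT, 2024.
- [AWH+25] A. Azize, Y. Wu, J. Honda, F. Orabona, S. Ito, D. Basu. Optimal regret of Bernoulli bandits under global differential privacy. arXiv:2505.05613.
- [BFP+14] G. Bartók, D. Foster, D. Pál, A. Rakhlin, C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. Math. Oper. Res., 2014.
- [BMM22] D. Basu, O.-A. Maillard, T. Mathieu. Bandits corrupted by nature. arXiv:2203.03186.
- [CEM23] V. Charisopoulos, H. Esfandiari, V. Mirrokni. Robust and differentially private stochastic linear bandits. arXiv:2304.11741.
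- [CS22] J. Chhor, F. Sentenac. Robust estimation of discrete distributions under local differential privacy. arXiv:2202.06825.
- [FKQR21] D. J. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. Preprint, 2021.
- [HHM21] B. Hu, Z. Huang, N. Mehta. Optimal algorithms for private online learning in a stochastic environment. Preprint, 2021.
- [HM95] J. Horowitz, C. Manski. Identification and robustness with contaminated and corrupted data. Econometrica, 1995.
- [KPK19] S. Kapoor, K. K. Patel, P. Kar. Corruption-tolerant bandit learning. Machine Learning, 2019.
- [LS20] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- [Man07] C. Manski. Minimax-regret treatment choice with missing outcome data. J. Econometrics, 2007.
- [NT20] L. Niss, A. Tewari. What you see may not be what you get: UCB bandit algorithms robust to ε-contamination. UAI, 2020.
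- [SS19] T. Sajed, O. Sheffet. An optimal private stochastic-MAB algorithm based on an optimal private stopping rule. ICML, 2019.
- [Sto07] J. Stoye. Minimax regret treatment choice with incomplete data and many treatments. Econometric Theory, 2007.
- [TWZW22] Y. Tao, Y. Wu, P. Zhao, D. Wang. Optimal rates of (locally) differentially private heavy-tailed multi-armed bandits. AISTATS, 2022.
- [WZTW23] Y. Wu, X. Zhou, Y. Tao, D. Wang. On private and robust bandits. arXiv:2302.02526.

## A Useful Lemmas

Direct integration gives, for every $\eta\ge0$,
$$\int_0^\infty\min\{\eta,g(t)\}\,dt\le2\eta^s.\tag{4}$$

**Lemma 9 (Identified interval).** *For an observed law $Q$, let*
$$F(t)=\frac{Q(X>t)}{1-\alpha},\qquad Z(t)=\sup_{y\ge t}\big(F(y)-g(y)\big).$$
*Then $0\le Z\le\bar\alpha$, and $F-Z$ is the survival function of a compatible law that stochastically dominates every compatible law. The compatible means form a closed interval in $[-2,2]$ of length at most $6\omega$.*

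*Proof.* Put $\rho=Q/(1-\alpha)$ and $S^+=F-Z$. Let $P$ be compatible, with survival function $S_P$. The measure $\rho-P$ is nonnegative and has mass $\bar\alpha$. So for $y\ge t$,
$$F(y)-g(y)\le F(y)-S_P(y)\le F(t)-S_P(t)\le\bar\alpha.$$
Thus $Z\le\bar\alpha$ and $S^+\ge S_P$. Taking $y\to\infty$ and $y=t$ in the supremum gives $Z\ge0$ and $S^+\le g$.

The function $S^+$ is right-continuous because $F$ and $g$ are. To see that it is nonincreasing, write
$$S^+(t)=\inf_{y\ge t}\{g(y)+\rho((t,y])\}$$
and let $t<t'$. Terms with $y\ge t'$ are at least $S^+(t')$. Terms with $y<t'$ are at least $g(t')\ge S^+(t')$.

Since $S_P\le S^+\le g$, the function $S^+$ is the survival function of a law $P^+$. This law satisfies the upper tail bound, and it inherits the lower one from $P$. As $Z$ is nonincreasing, $P^+\le\rho$. So $P^+$ is compatible.

Reflection gives the smallest mean, and mixtures give all intermediate means. Two compatible laws differ by at most $\bar\alpha$ on any event. By (4), their means lie in $[-2,2]$ and differ by at most $4\bar\alpha^s\le6\omega$. ∎

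Define $\kappa(Q_0,Q_1)=\min\{\mathrm{KL}(Q_0\|Q_1),\ 2\epsilon\,\mathrm{TV}(Q_0,Q_1)\}$. The private part of the next lemma is due to [AB22], up to the constant.

**Lemma 10 (Change of measure).** *Suppose that the observed laws of two instances differ only at arm $j$, where they are $Q_0$ and $Q_1$. Let $\mathbb P_0,\mathbb P_1$ be the corresponding laws of the action sequence of an $\epsilon$-DP algorithm. Then*
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\sqrt{\kappa(Q_0,Q_1)\,\mathbb E_0N_j/2}.$$
*With $\mathrm{KL}(Q_0\|Q_1)$ in place of $\kappa$, this holds for every algorithm.*

*Proof.* The divergence decomposition [LS20, Lemma 15.1] gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\mathrm{KL}(Q_0\|Q_1)\,\mathbb E_0N_j$.

For the private bound, fix $\mathbf a$. Its probability is the integral of $\pi(\mathbf a\mid\mathbf x)$, with each $x_t$ drawn independently from the observed law of arm $a_t$. Integrating out all coordinates but one leaves a function $f\ge0$ with $\sup f\le e^\epsilon\inf f$. Since $e^\epsilon-1\le2\epsilon$,
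$$\mathbb E_{Q_0}f\le\big(1+2\epsilon\,\mathrm{TV}(Q_0,Q_1)\big)\,\mathbb E_{Q_1}f.$$
Replacing the $N_j(\mathbf a)$ factors one at a time gives
$$\mathbb P_0(\mathbf a)\le\exp\big(2\epsilon\,\mathrm{TV}(Q_0,Q_1)N_j(\mathbf a)\big)\,\mathbb P_1(\mathbf a).$$
Hence $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\kappa\,\mathbb E_0N_j$. Pinsker's inequality finishes the proof. ∎

## B Proofs of Section 4

### B.1 Two reductions

In both lemmas, $P_i$ is compatible with $Q_i$ for $i=0,1$, and $\kappa=\kappa(Q_0,Q_1)$.

**Lemma 11.** *Suppose that the mean of $P_1$ exceeds that of $P_0$ by $\sigma>0$, and that $\kappa n\le1/8$. Let $\nu_j$ use $(P_1,Q_1)$ at arm $j$ and $(P_0,Q_0)$ elsewhere. Then every $\epsilon$-DP algorithm has regret at least $\sigma T/4$ on some $\nu_j$. Moreover, $V(\nu_j)\le(u(Q_0)-l(Q_1))_+$.*

*Proof.* When all arms use $Q_0$, some $j$ has $\mathbb E_0N_j\le n\le T/2$. By Lemma 10, passing to $\nu_j$ changes the law of the actions by at most $1/4$ in total variation. So $\mathbb E_jN_j\le3T/4$. Playing arm $j$ alone gives the bound on $V$. ∎

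For the second reduction, we need an arm with a prescribed interval. Let $|z|\le3/4$ and $0<\sigma\le\omega/4$. Put $x'=\alpha^{-1/k}/4$ and $q=\sigma/x'\le\alpha$. Let $Q^{z,\sigma}$ have mass $(1-\alpha)q$ at each of $z\pm x'$, and the remaining mass at $z$.

The laws $(1-q)\delta_z+q\delta_{z\pm x'}$ are compatible with it, because $q\le\alpha$ and $|z\pm x'|\le\alpha^{-1/k}$. They lie in $\mathcal P_k$ when $z=0$. No compatible law puts more than $q$ on either outer atom. So the interval of $Q^{z,\sigma}$ is $[z-\sigma,z+\sigma]$.

**Lemma 12.** *Let $1\le c<4/3$ and $\gamma=4/3-c$. Suppose that $u(Q_0)=z$ with $|z|\le3/4$, that $P_0$ has mean at most $z-y$, and that $P_1$ has mean $u(Q_1)=z+\sigma$. If*
$$0<\sigma\le\min\{\gamma y/2,\ \omega/4\}\qquad\text{and}\qquad24\kappa\sigma n\le\gamma^2y,\tag{5}$$
*then $\mathcal X_c\ge\gamma\sigma T/4$.*

*Proof.* Define $\nu_0$ as follows.

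- Arm 1 has inlier and observed law $\delta_z$.
- Arm 2 has observed law $Q^{z,\sigma}$ and inlier mean $z+\sigma$.
- Arms $3,\dots,K$ use $(P_0,Q_0)$.

For $j\ge3$, obtain $\nu_j$ by giving arm $j$ the pair $(P_1,Q_1)$ and changing the inlier mean of arm 2 to $z-\sigma$. The observed law changes only at arm $j$.

Playing arms 1 and 2 equally often gives $V(\nu_0)\le\sigma/2$. Playing arm 1 gives $V(\nu_j)\le\sigma$. The regrets of any algorithm satisfy
$$\mathcal R_T(\nu_0)\ge\sigma\,\mathbb E_0[T-N_2]+y\sum_{j\ge3}\mathbb E_0N_j,\qquad\mathcal R_T(\nu_j)\ge\sigma\,\mathbb E_j[T-N_j+N_2].$$

If $\mathcal R_T(\nu_0)>\sigma T$, the excess on $\nu_0$ is at least $\sigma T/3$, and we are done. Otherwise some $j\ge3$ has
$$\mathbb E_0N_j\le\frac{\sigma T}{y(K-2)}\le\min\Big\{\frac{\gamma T}2,\ \frac{3\sigma n}y\Big\}.$$
By Lemma 10 and (5), the action laws under $\nu_0$ and $\nu_j$ are within $\gamma/4$ in total variation. Since $T-N_j+N_2\in[0,2T]$,
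$$\mathcal R_T(\nu_0)+\mathcal R_T(\nu_j)\ge\sigma\big(2T-\mathbb E_0N_j-\gamma T/2\big)\ge(2-\gamma)\sigma T.$$
On the other hand, $cT(V(\nu_0)+V(\nu_j))\le(2-\frac32\gamma)\sigma T$. So one of the two excesses is at least $\gamma\sigma T/4$. ∎

### B.2 Three pairs of laws

**Pair I.** For $0\le\sigma\le1/4$, let $P^{\rm I}_\sigma$ be the law on $\{\pm\frac12\}$ with mean $\sigma$. Then
$$\mathrm{KL}(P^{\rm I}_0\|P^{\rm I}_\sigma)=-\tfrac12\log(1-4\sigma^2)\le4\sigma^2.$$

**Pair II.** Let $P_0^{\rm II}=\delta_0$. For $0<\sigma\le1$, let $P^{\rm II}_\sigma$ have mass $\eta=\sigma^{1/s}$ at $\eta^{-1/k}$ and the rest at $0$. Its mean is $\sigma$, and $\mathrm{TV}(P_0^{\rm II},P_\sigma^{\rm II})=\sigma^{1/s}$.

Both pairs lie in $\mathcal P_k$. Adding the same contamination to both members of a pair does not increase these divergences.

**Pair III** (for $k<\infty$). Put $b=\bar\alpha/2\le1/6$ and $x_0=4^{1/k}$. Choose $0<\eta\le b$ and $x_1\in[x_0,b^{-1/k}]$. Define two observed laws by the following masses, adding the last two columns if $x_1=x_0$.

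| Atom | $-\eta^{-1/k}$ | $0$ | $x_0$ | $x_1$ |
|---|---|---|---|---|
| $Q_0/(1-\alpha)$ | $b+\eta$ | $\frac34-\eta$ | $\frac14$ | $b$ |
| $Q_1/(1-\alpha)$ | $b+\eta$ | $\frac34$ | $\frac14-\eta$ | $b$ |

A law dominated by either row lies in $\mathcal T_k$ exactly when its negative mass is at most $\eta$ and its positive mass is at most $1/4$.

For $Q_0$, both bounds must hold with equality. The only freedom is to move up to $b$ of the positive mass from $x_0$ to $x_1$. For $Q_1$, the largest mean is attained by the masses $(0,\frac34,\frac14-b,b)$, and every compatible law has positive mass at least $\frac14-\eta$. With $z=x_0/4+b(x_1-x_0)-\eta^s$, this gives
$$u(Q_0)=z,\quad l(Q_0)=z-b(x_1-x_0),\quad u(Q_1)=z+\eta^s,\quad l(Q_1)\ge l(Q_0)-2\eta.\tag{6}$$
Here $|z|\le3/4$, because $x_0\le2$, $b(x_1-x_0)\le\sqrt b-b\le1/4$ and $\eta^s\le1/2$. Finally,
$$\mathrm{KL}(Q_0\|Q_1)\le\chi^2(Q_0\|Q_1)\le\eta^2\Big(\frac43+\frac1{1/4-\eta}\Big)\le14\eta^2.$$

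### B.3 Proof of Theorem 1

It suffices to prove each term separately.

**Step 1: $\sqrt{KT}$.** Use Pair I with $\sigma=(32n)^{-1/2}$, and contaminate both laws by $\delta_x$ with $x>1$. A compatible law arises from the inlier law by moving mass at most $x^{-k}$ to $x$. So both intervals shrink to points as $x\to\infty$. For large $x$, Lemma 11 gives regret $\sigma T/4$ on an instance with $V=0$.

**Step 2: the privacy term.** Use Pair II with $\sigma=(16\epsilon n)^{-s}$ and $Q_i=P_i$. Then $\kappa n\le1/8$ and $u(Q_0)=0\le l(Q_1)$. Lemma 11 again gives regret $\sigma T/4$ with $V=0$.

**Step 3: $T\min\{\omega,n^{-s/2}\}$.** For $k=\infty$, this follows from Step 1. Otherwise, use Pair III with $x_1=x_0$ and $\eta=\min\{b,(112n)^{-1/2}\}$. Take the inlier laws with the largest means. Lemma 11 and (6) give
$$T\eta^s/4\le\mathcal X_c+2cT\eta.$$
Step 1 shows that $T\eta=O(\mathcal X_c)$. Hence $\mathcal X_c=\Omega(T\eta^s)$.

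Steps 1–3 hold for every $c\ge0$, and they settle the case $c\ge4/3$.

**Step 4: $1\le c<4/3$.** Take Pair I or Pair II, and contaminate both laws by $\delta_{-x}$ with $x=(2\alpha)^{-1/k}$. A compatible law arises from the uncontaminated one by moving mass down to $-x$. So $u(Q_0)=0$ and $u(Q_1)=\sigma$.

The law $Q_0$ itself lies in $\mathcal P_k$, is compatible with $Q_0$, and has mean $-\alpha x\le-\omega/2$. Apply Lemma 12 with this law as $P_0$, with $z=0$ and $y=\omega/2$. We have $\kappa\le4\sigma^2$ for Pair I and $\kappa\le2\epsilon\sigma^{1/s}$ for Pair II. So (5) holds when $\sigma$ is a small enough multiple, depending on $\gamma$, of
$$\min\big\{\omega,(\omega/n)^{1/3}\big\}\qquad\text{or}\qquad\min\big\{\omega,(\omega/(\epsilon n))^{s/(1+s)}\big\},\tag{7}$$
respectively. This settles $k=\infty$.

For $k<\infty$, also use Pair III with $x_1=b^{-1/k}$ and $\eta=\sigma^{1/s}$. By (6), we may take
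$$y=b(x_1-x_0)\ge\big(1-(2/3)^{1/k}\big)b^s=\Omega(\omega).$$
The condition $\sigma\le\gamma y/2$ ensures $\eta\le b$, since $y\le b^s$. As $\kappa\le14\sigma^{2/s}$, condition (5) holds when $\sigma$ is a small enough multiple of $\min\{\omega,(\omega/n)^{s/(2+s)}\}$.

**Step 5: $c<1$.** Give every arm the observed law $Q^{0,\sigma}$ with $\sigma=\omega/4$. Every $p$ has a coordinate at most $1/2$, so $V\ge\sigma$. By (3), $\mathcal X_c\ge(1-c)\omega T/4$.

Privacy was used only with Pair II, which proves the last claim of the theorem. ∎

### B.4 Proofs of Theorem 2 and Proposition 3

**Proof of Theorem 2.** The instances in Steps 1 and 2, and those leading to (7), have inliers in $\mathcal P_k$. This proves (b) and the first two terms of (a). For $k=\infty$, the third term of (a) is dominated by the first.

For $k<\infty$, put $\eta=\sqrt{\alpha/(8n)}$ and $x=\eta^{-1/k}$. Contaminate both $P_0=(1-\eta)\delta_0+\eta\delta_{-x}$ and $P_1=\delta_0$ by $\delta_{-x}$. Then $\kappa\le\chi^2(Q_0\|Q_1)\le\eta^2/\alpha=1/(8n)$.

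A law compatible with $Q_0$ has mass at least $\eta$ at $-x$. A law compatible with $Q_1$ has mass at most $\eta$ there. So $u(Q_0)\le l(Q_1)$, and Lemma 11 gives regret $\eta^sT/4$ with $V=0$. ∎

**Proof of Proposition 3.** For small $\eta>0$, put $\zeta=\alpha((1+\eta)^k-1)$ and
$$Q_0=(1-\alpha)\delta_{-1}+\alpha\delta_{1+\eta},\qquad Q_1=(1-\alpha-\zeta)\delta_{-1}+\zeta\delta_0+\alpha\delta_{1+\eta}.$$
The only law in $\mathcal P_k$ compatible with $Q_0$ is $P_0=\delta_{-1}$. Every law compatible with $Q_1$ has mean at least $-1$. So the instances of Lemma 11 have $V^{\rm mom}=0$.

The law $P_1=Q_1$ lies in $\mathcal P_k$ and has mean at least $-1+2\alpha$. Since $\mathrm{KL}(Q_0\|Q_1)\to0$ as $\eta\to0$, Lemma 11 applies to every algorithm, with $\sigma\ge2\alpha$. ∎

## C Proofs of Section 6

### C.1 Proof of Theorem 4

**Privacy.** Changing one sample changes each of $\hat F$ and $\hat Z$ by at most $4/(3B)$, uniformly in $t$. So $\hat u$ and $\hat l$ each have sensitivity at most $16M/(3B)\le6M/B$. Each noisy endpoint is therefore $\epsilon/2$-DP.

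**Accuracy.** Put $\eta=L/B$. If $\eta>1$ or $\epsilon B<1$, the final projection proves the claim, so assume otherwise. By symmetry we treat only $u$. Below, $C$ denotes absolute constants.

Let $Y$ be an average of $B$ independent Bernoulli($q$) variables. Bernstein's inequality gives $|Y-q|\le\sqrt{2q(1-q)x/B}+x/B$ with probability at least $1-2e^{-x}$. Represent the samples as quantile transforms of uniform variables. Apply the inequality to the uniform empirical distribution function at the points $i/B$, with $x=CL$, and use monotonicity between them. With probability at least $1-T^{-3}/4$, for all $t$,
$$|\hat F(t)-F(t)|\le C\big(\sqrt{\eta\,v(t)}+\eta\big),\qquad v(t):=\min\{Q(X>t),Q(X\le t)\}.$$

Put $\Delta=\min\{\alpha,\sqrt\eta\}$. Both $\hat Z$ and $Z$ lie in $[0,\bar\alpha]$, and $\sup|\hat F-F|\le C\sqrt\eta$. Hence $|\hat Z-Z|\le C\Delta$. Also, $v(t)\le g(|t|)+\alpha$ for almost all $t$, and $\sqrt{\eta\alpha}\le\Delta+\eta$.

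By Lemma 9, $u(Q)=\int f$, where $f(t)=F(t)-Z(t)-\mathbf 1_{t<0}$ and $|f(t)|\le g(|t|)$ almost everywhere. The clipped integrand in Algorithm 2 therefore differs from $f(t)$, almost everywhere, by at most
$$C\Big(\sqrt{\eta\,g(|t|)}+\eta+\min\{\Delta,g(|t|)\}\Big).$$
Integrating, and using (4) and $k\ge2$,
$$|\hat u-u(Q)|\le C\big(\sqrt\eta\,(1+\log M)+\eta M+\Delta^s\big)+2\int_M^\infty g.$$

The last integral is at most $(\epsilon B)^{-s}$. Moreover, $\log M\le L$, $\eta M\le L(\epsilon B)^{-s}$ and $\Delta^s\le\sqrt L\min\{\omega,B^{-s/2}\}$. With probability at least $1-T^{-3}/4$, the Laplace noise has magnitude at most $CL(\epsilon B)^{-s}$. Adding these bounds proves the theorem. ∎

### C.2 Proof of Lemma 5

**Step 1: duality.** By (2), we seek a distribution $p$ with
$$u_a-p_aw_a-p\cdot l-50\,p\cdot d\le\tfrac43V(\theta)\qquad\text{for all }\theta\in\mathcal C,\ a\in[K].$$
These are closed affine constraints on a compact simplex, so we may assume that $\mathcal C$ is finite. Translate all intervals by one common amount so that
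$$\max_b\min_{\theta\in\mathcal C}l_b=0.\tag{8}$$

Let $(\theta,A)$ have any distribution on $\mathcal C\times[K]$, and put
$$v=u_A,\qquad q_b=\mathbb P(A=b),\qquad m=\max_b\big\{\mathbb E[l_b+\mathbf 1_{A=b}w_b]+50d_b\big\}.$$
By von Neumann's minimax theorem, it suffices to prove
$$\mathbb E\,V(\theta)\ge\tfrac34(\mathbb Ev-m).\tag{9}$$

The variable $l_b+\mathbf 1_{A=b}w_b$ equals $u_b$ if $A=b$, and $l_b$ otherwise. The diameter bound therefore gives, for every fixed $\theta\in\mathcal C$ and every $b$,
$$q_bw_b+49d_b\le m-l_b.\tag{10}$$
In particular, $m\ge0$ by (8).

**Step 2: two kinds of arms.** Let $H$ be the set of arms $b$ with $u_b\le\frac14(m-l_b)$ for every $\theta\in\mathcal C$. These play the role of arm 3 in Section 4. Let $S$ be the set of remaining arms, and put
$$h=\mathbb P(A\in H),\qquad d_S=\max_{b\in S}d_b,\qquad\xi=\mathbb E[v\mathbf 1_{A\in S}]-m-(1-h)d_S,$$
with $d_S=0$ if $S$ is empty.

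Fix $\theta\in\mathcal C$, let $p$ be optimal for it, and write $V=V(\theta)$. Define
$$\lambda=\max_a(u_a-p_aw_a),\qquad\Sigma=49\sum_{b\in S}p_bd_b+\sum_{b\in H}p_b(m-l_b).$$
Then $V=\lambda-p\cdot l$. By (8), $\lambda\ge\max_al_a\ge0$, and $l_b\le d_b$ for all $b$. By (10), every term of $\Sigma$ is nonnegative and $\Sigma\ge49\,p\cdot d$. Hence
$$V\ge\lambda-\Sigma/49.\tag{11}$$

Next, $u_b\le\lambda+p_bw_b$ and (10) give
$$\sum_{b\in S}q_bu_b\le(1-h)\lambda+\sum_{b\in S}p_b(m-l_b-49d_b)=(1-h)\lambda+m-p\cdot l-\Sigma.$$
The left side is at least $\mathbb E[v\mathbf 1_{A\in S}]-(1-h)d_S$. Therefore
$$V\ge\xi+h\lambda+\Sigma.\tag{12}$$

For $a\in H$, we have $p_au_a\le\Sigma/4$ and $-p_al_a\le\Sigma$. Thus
$$\lambda\ge u_a-\tfrac54\Sigma,\qquad V\ge u_a-p_au_a-\sum_{b\ne a}p_bl_b\ge u_a-\tfrac13\Sigma.\tag{13}$$

For $b\in S$, put $Y=m-l_b\ge49d_b$. The definition of $S$ and the diameter bound give $u_b\ge Y/4-\frac54d_b$. Also $l_b\ge-Y$. If $p_b\ge1/10$, then $\Sigma\ge4d_b$. Otherwise,
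$$\lambda\ge(1-p_b)u_b+p_bl_b\ge\tfrac9{40}Y-\tfrac54d_b-\tfrac1{10}Y\ge4d_b.$$
It follows that
$$\lambda+\Sigma\ge4d_S.\tag{14}$$

**Step 3: combining the inequalities.** Let $\zeta$ be the projection of $h$ onto $[\frac14,\frac34]$. Then $\zeta(1-h)\le\frac14$ and $h(1-\zeta)\le\frac14$.

Let $a\in H$. The first inequality of (13) gives
$$\zeta h\lambda\ge(\zeta-\tfrac14)\lambda\ge(\zeta-\tfrac14)(u_a-\tfrac54\Sigma).$$
Take $\zeta$ times (12) plus $1-\zeta$ times the second inequality of (13). This yields
$$V\ge\zeta\xi+\tfrac34u_a+\big(\tfrac\zeta{12}-\tfrac1{48}\big)\Sigma\ge\zeta\xi+\tfrac34u_a.\tag{15}$$
If $h=1$, then $\zeta=\frac34$ and $\xi=-m$, so (15) proves (9).

If $h<1$, put $\zeta'=(\frac34-h\zeta)/(1-h)$. Then $\zeta'\ge\frac34$ because $\zeta\le\frac34$, and $\zeta'\le1$ because $h(1-\zeta)\le\frac14$. Take $\zeta'$ times (12) plus $1-\zeta'$ times (11). The coefficient of $\lambda$ is $\frac14+h\zeta$, and that of $\Sigma$ exceeds $\frac14$. By (14),
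$$V\ge\zeta'\xi+d_S.\tag{16}$$

Inequalities (15) and (16) hold for every $\theta\in\mathcal C$. Use (15) with $a=A$ when $A\in H$, and use (16) when $A\in S$. Since $h\zeta+(1-h)\zeta'=\frac34$,
$$\mathbb E\,V(\theta)\ge\tfrac34\mathbb E[v\mathbf 1_{A\in H}]+\tfrac34\xi+(1-h)d_S\ge\tfrac34(\mathbb Ev-m).$$
This is (9). ∎

### C.3 Proof of Lemma 7

Let $\bar u_a=\sup_{\theta\in\mathcal C}u_a$, and let $i$ maximize $\bar u_a$.

Suppose that some $j\in U$ has $\bar u_j\ge\bar u_i-W-\tau$. Playing $j$ then has regret at most $\bar u_i-l_j\le2W+\tau+d_j$, which suffices.

Otherwise $i\notin U$, and $l_i\ge\bar u_i-\tau-W>u_j$ for all $j\in U$ and all $\theta\in\mathcal C$. So each $\theta$ has an optimal distribution $p^\theta$ supported outside $U$. For any $p$ supported outside $U$, the value $\phi_\theta(p)$ depends only on the intervals outside $U$, so it varies by at most $2\tau$ over $\mathcal C$. Fix any $\theta'\in\mathcal C$ and take $p=p^{\theta'}$. Then
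$$\phi_\theta(p)\le\phi_{\theta'}(p)+2\tau\le\phi_{\theta'}(p^\theta)+2\tau\le V(\theta)+4\tau.\qquad∎$$

### C.4 Proofs of Theorems 6 and 8

**Privacy.** Fix the reward sequence. Consider the transcript of all actions and all noisy endpoints before projection. The actions determine which rounds form each batch. The density of the transcript is a product of Laplace densities and of factors $p_t(a_t)$, and the latter depend only on the earlier transcript. Changing one reward affects at most two Laplace factors, each by a ratio of at most $e^{\epsilon/2}$. So the transcript is $\epsilon$-DP, and hence so is the action sequence.

**Confidence sets.** Draw each arm's rewards in advance. There are at most $KT\le T^2$ batches. By Theorem 4, the true profile stays in $\prod_a\mathcal C_a$ in all rounds with probability at least $1-1/T$. Gaps are at most $4$, so the rounds in which it does not contribute at most $4$ to the expected regret. In every other round, the conditional expected regret is at most $\phi_\theta(p_t)$, where $\theta$ is the true profile.

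**Sum of diameters.** The function $r(B)$ is nonincreasing, and $Br(B)$ is nondecreasing. After $N\ge1$ pulls of arm $a$, its last completed batch has size more than $N/4$. Hence
$$d_a\le8r(N)\le8r(n)(1+n/N).$$
Writing $d_{t,a}$ for the value of $d_a$ at the start of round $t$, we get
$$\sum_{t\le T}d_{t,a_t}\le4K+8r(n)\,T(2+\log T)=O\big(L^{5/2}T\beta(n)\big).\tag{17}$$

**Theorem 6.** Sum the bound of Lemma 5 over the rounds and use $\mathbb E[p_t\cdot d_t]=\mathbb E\,d_{t,a_t}$. The result follows from (17), because $T\beta(n)=\Lambda_{4/3}$.

**Theorem 8.** An arm that has been pulled at least $N_0$ times has $d_a\le\tau$. So Lemma 7 and (17) give
$$\mathcal R_T\le TV(\nu)+O\Big(L^{5/2}T\big[\beta(n)+\beta(N_0)+\omega N_0/n\big]\Big).$$
The number $(\omega/n)^{s/(2+s)}$ is a weighted geometric mean of $\omega$ and $n^{-s/2}$. Thus $\min\{\omega,n^{-s/2}\}\le\min\{\omega,\psi_1\}$, and so $T\beta(n)\le\Lambda_1$.

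If $\psi_1\ge\omega$, then $n\le N_0\le2n$. Hence $\beta(N_0)\le\beta(n)$ and $\omega N_0/n\le2\omega$.

If $\psi_1<\omega$, then
$$N_0\ge n\psi_1/\omega\ge(n/\omega)^{2/(2+s)}\ge1\qquad\text{and}\qquad\epsilon N_0\ge(\epsilon n/\omega)^{1/(1+s)}.$$
Hence $\omega N_0/n\le2\psi_1$ and $\beta(N_0)\le2N_0^{-s/2}+(\epsilon N_0)^{-s}\le2\psi_1$.

In both cases, the remainder is $O(L^{5/2}\Lambda_1)$. ∎
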